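\documentclass[letterpaper,9pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\begin{document}

\title{\large\textbf{Universal Stabilization with Four Records:\\
A Short Proof of the Six-Record Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Yao recently proved that one controller, storing six
observation records and five auxiliary scalars, stabilizes the scalar Xie--Guo
model under bounded disturbances for every plant of generalized Lipschitz norm
below \(3/2+\sqrt2\). That proof depends on a summability lemma of Xie and Guo.
We give a short proof that depends on no outside result. Our controller stores an
observation only when its present records fail to cover it. Stability then
follows from the contraction of one ratio, which is checked by completing a
square. The controller needs only four records, does a bounded amount of work per
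step, and uses neither the constants of the plant nor a disturbance bound. The
same square also proves the stability of Yao's original controller.

\medskip
A controller facing an unknown plant has to learn from what it observes. It is
natural to ask how many of these observations it must remember. The question has
a precise form for the model of Xie and Guo \cite{XieGuo2000},
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t)+u_t+w_{t+1},\qquad t=0,1,\ldots
\end{equation}
Here the state \(x_t\) and the input \(u_t\) are real, and \(|w_t|\le W\). The
controller chooses \(u_t\) from \(x_0,\ldots,x_t\). It knows neither the function
\(f:\mathbb R\to\mathbb R\) nor the number \(W\). It is a \emph{universal
stabilizer} for a class of plants if
\begin{equation}\label{eq:goal}
\sup_{t\ge0}\bigl(|x_t|+|u_t|\bigr)<\infty
\end{equation}
for each \(f\) in the class, each \(x_0\), and each bounded disturbance sequence.
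The size of a plant is its generalized Lipschitz norm
\begin{equation}\label{eq:GL}
\|f\|_{\mathrm{GL}}:=\lim_{\alpha\to\infty}\,\sup_{x,y\in\mathbb R}
\frac{|f(x)-f(y)|}{|x-y|+\alpha}.
\end{equation}
Xie and Guo showed that the ball
\begin{equation}\label{eq:ball}
\|f\|_{\mathrm{GL}}<L^\star:=\tfrac32+\sqrt2
\end{equation}
has a universal stabilizer, and that larger balls have none.

Their stabilizer learns from \emph{records} \((x_i,z_i)\). The \emph{location}
\(x_i\) is a past state, and its \emph{response} is
\begin{equation}\label{eq:record}
z_i:=x_{i+1}-u_i=f(x_i)+w_{i+1}.
\end{equation}
Let \((x_{i_t},z_{i_t})\) be the stored record nearest to \(x_t\). Their midpoint
law
\begin{equation}\label{eq:control}
u_t=-z_{i_t}+\tfrac12(m_t+M_t)
\end{equation}
aims the next state at the center of an interval \([m_t,M_t]\), which they take
to be the convex hull of \(x_0,\ldots,x_t\). All records are kept. Sokolov
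\cite{Sokolov2003} thins the records to a fixed spatial resolution, so that each
bounded trajectory produces finitely many. Yao \cite{Yao2026} lets the resolution
grow with the trajectory and obtains a budget independent of the trajectory. His
\emph{six-record theorem} states that the ball \eqref{eq:ball} has a universal
stabilizer that retains at most six records and five auxiliary real scalars, and
performs a uniformly bounded number of elementary operations per step. He asks
whether six is the least possible number.

Yao's proof shows that, on an unbounded trajectory, the increments \(h_t\ge0\) of
the width \(M_t-m_t\) would eventually satisfy
\begin{equation}\label{eq:old}
h_{t+1}\le\max\Bigl\{0,\;L\max_{s\le t}h_s-\tfrac12\sum_{s\le t}h_s+D\Bigr\}
\end{equation}
for some constants \(L<L^\star\) and \(D\). It then invokes
\cite[Lemma~3.3]{XieGuo2000}, by which such a sequence is summable. That lemma
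carries the sharp constant. It has to cope with a recursion involving the whole
past, in which any number of small increments may separate the large ones.

We remove the small increments by design. Our controller ignores every state that
lies within the current resolution of a stored location, even a state outside
\([m_t,M_t]\). Each enlargement of the interval is then larger than all earlier
ones, and a one-step contraction takes the place of \eqref{eq:old} and the lemma.
The same change saves two records. We prove the following statement, which
contains the six-record theorem.

\emph{The controller defined below satisfies \eqref{eq:goal} for every \(f\) with
\(\|f\|_{\mathrm{GL}}<L^\star\), every \(x_0\in\mathbb R\), and every bounded
disturbance sequence. It retains at most four records, two further real numbers,
and two integers between \(0\) and \(4\). Each step takes a uniformly bounded
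number of real arithmetic operations and comparisons.}

Several ingredients are borrowed. The law \eqref{eq:control} is from
\cite{XieGuo2000}. So is the quadratic \(\lambda^2-(L+\frac12)\lambda+L\), whose
discriminant determines \(L^\star\); our identity \eqref{eq:square} expresses its
double root at \(L=L^\star\). The adaptive resolution, the deletion of interior
records, and the bound on the gaps between records are from \cite{Yao2026}. Our
admission test is a dead zone, a classical device in adaptive control
\cite{PetersonNarendra1982}. It resembles Sokolov's thinning and the doubling
algorithm for incremental clustering \cite{Charikar2004}. Liu
\cite[Lemma~5.1]{Liu2026} analyzes a full-memory controller, on a smaller ball,
through the times at which the nearest-neighbor distance reaches a new maximum.

\textbf{Admitting and Deleting Scheme.} The controller maintains a cache of
records and a resolution \(R_t\). To \emph{admit} \(x_t\) is to store it as a
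location; its response \eqref{eq:record} is filled in as soon as \(x_{t+1}\) is
observed. For this controller, \(m_t\) and \(M_t\) denote the smallest and largest
\emph{stored} locations after step \(t\), and \(B_t:=M_t-m_t\).

At time \(0\), admit \(x_0\) and put \(R_0=u_0=0\). At time \(t\ge1\), read the
record \((x_{i_t},z_{i_t})\) nearest to \(x_t\), taking the left one in a tie,
and put \(d_t:=|x_t-x_{i_t}|\).
\begin{itemize}
\item If \(d_t\le R_{t-1}\), leave the cache as it is and put \(R_t=R_{t-1}\).
\item If \(d_t>R_{t-1}\), admit \(x_t\). If this gives five locations
\(p_1<\cdots<p_5\), delete the record at \(p_2\) when \(p_3-p_1\le p_5-p_3\), and
the record at \(p_4\) otherwise. Whether or not a record is deleted, put
\begin{equation}\label{eq:resolution}
R_t=\max\{d_t,\;B_t/4\}.
\end{equation}
\end{itemize}
In both cases, apply the input \eqref{eq:control}.

Four slots suffice, because \(x_t\) can overwrite the deleted record. The other
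data carried to the next step are \(R_t\), \(u_t\), the number of occupied slots,
and the index of the slot awaiting its response, if any. The work per step is
plainly bounded.

\textbf{Adaptive Resolution.} The extreme locations are never deleted, so the
intervals \([m_t,M_t]\) increase. By construction, \(R_t\) is nondecreasing and
\begin{equation}\label{eq:cover}
d_t\le R_t,\qquad B_t\le4R_t.
\end{equation}

We claim that adjacent locations are at most \(2R_t\) apart after step \(t\).
This is vacuous at \(t=0\), and only admissions need checking. By induction, each
point of \([m_{t-1},M_{t-1}]\) is within \(R_{t-1}\) of a location. An admitted
state therefore lies outside this interval, at distance \(d_t\) from it. Thus, at
an admission,
\begin{equation}\label{eq:outside}
B_t=B_{t-1}+d_t,\quad
\Bigl|x_t-\frac{m_{t-1}+M_{t-1}}2\Bigr|=\frac{B_{t-1}}2+d_t.
\end{equation}
The new outer gap is \(d_t\le R_t\), and a deletion leaves a gap of at most
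\(B_t/2\le2R_t\). This proves the claim.

\textbf{Universal Stabilization with Four Records.} Let
\(\|f\|_{\mathrm{GL}}<L^\star\). Pick \(L\) and \(q<1\) with
\(\|f\|_{\mathrm{GL}}<L<qL^\star\). By \eqref{eq:GL}, there is an \(\alpha>0\)
with
\begin{equation}\label{eq:lip}
|f(x)-f(y)|\le L(|x-y|+\alpha),\qquad x,y\in\mathbb R.
\end{equation}
For \(t\ge1\), equations \eqref{eq:plant}, \eqref{eq:record}, \eqref{eq:control}
and the bound \(d_t\le R_t\) give
\begin{equation}\label{eq:error}
\begin{aligned}
\Bigl|x_{t+1}-\frac{m_t+M_t}2\Bigr|
&\le|f(x_t)-f(x_{i_t})|+2W\\
&\le LR_t+L\alpha+2W.
\end{aligned}
\end{equation}

Suppose that \(R_t\to\infty\). Then there are infinitely many admissions, and from
some time on we have \(B_t>0\) and \(LR_t+L\alpha+2W\le qL^\star R_t\). Consider
an admission at any later time \(t\), and write \(B=B_{t-1}\), \(R=R_{t-1}\),
\(d=d_t\). By \eqref{eq:outside} and \eqref{eq:error},
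\begin{equation}\label{eq:key}
B/2+d\le qL^\star R.
\end{equation}
Since \(d>R\) and \(L^\star<3\), this forces
\begin{equation}\label{eq:floor}
R/B>1/4.
\end{equation}
On the other hand,
\begin{equation}\label{eq:square}
(B/2+d)(B+d)-L^\star Bd=\bigl(d-B/\sqrt2\bigr)^2\ge0,
\end{equation}
so \eqref{eq:key} also gives
\begin{equation}\label{eq:contract}
\frac d{B+d}\le\frac{B/2+d}{L^\star B}\le q\,\frac RB.
\end{equation}
By \eqref{eq:resolution} and \(B_t=B+d\), it follows that
\begin{equation}\label{eq:ratio}
\frac{R_t}{B_t}\le\max\Bigl\{q\,\frac{R_{t-1}}{B_{t-1}},\;\frac14\Bigr\}.
\end{equation}
The ratio \(R_t/B_t\) does not change between admissions, so it falls to \(1/4\)
after finitely many of them. Then \eqref{eq:floor} forbids any further admission,
a contradiction.

Hence \(R_t\) is bounded. Both \(x_0\) and \(x_{i_t}\) lie in \([m_t,M_t]\), so
\(|x_t-x_0|\le d_t+B_t\le5R_t\), and the state is bounded. By \eqref{eq:lip}, so
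is the input \(u_t=x_{t+1}-f(x_t)-w_{t+1}\), as also noted in
\cite[Sec.~2.2]{Liu2026}. This completes the proof of our statement, and with it
that of the six-record theorem.\hfill\(\blacksquare\)

\textbf{The Original Six-Record Controller.} Inequality \eqref{eq:contract} also
replaces the summability lemma for the particular controller of \cite{Yao2026}.
There \([m_t,M_t]\) is the convex hull of all of \(x_0,\ldots,x_t\), its width is
\(B_t\), and
\[
H_t:=\max_{1\le s\le t}(B_s-B_{s-1}),\qquad R_t:=\max\{H_t,B_t/6\}.
\]
The controller starts with \(u_0=0\). At time \(t\ge1\) it inserts
\((x_{t-1},z_{t-1})\), overwriting any record at the same location. As long as
some record has two neighbors at most \(2R_t\) apart, it deletes the leftmost such
record. It then applies \eqref{eq:control} with the nearest remaining record.
Besides the cache, it needs only \(m_t,M_t,H_t,x_t,u_t\).

For completeness we repeat Yao's two observations about this cache. First, seven
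remaining locations would span more than \(3\cdot2R_t\ge B_t\). So at most six
remain, and the work per step is bounded. Second, no gap exceeds \(2R_t\), because
\(R_t\) is nondecreasing, a new outer gap is at most \(H_t\), and a deletion
leaves a gap of at most \(2R_t\). The state \(x_t\) lies either between the
extreme locations \(m_{t-1},M_{t-1}\) or within \(H_t\) of one of them. It is
therefore within \(R_t\) of a location, and \eqref{eq:error} holds.

Suppose that \(B_t\to\infty\), so that \(R_t\to\infty\). Take any sufficiently
late step with \(d:=B_t-B_{t-1}>0\). Then \eqref{eq:error} gives \eqref{eq:key},
and hence \eqref{eq:contract}, with \(B=B_{t-1}\) and \(R=R_{t-1}\). From
\eqref{eq:key} we get \(B<6R\), which means that
\begin{equation}\label{eq:floor6}
R=H_{t-1}>B_{t-1}/6.
\end{equation}
There are infinitely many such steps, so \(H_t\to\infty\). At each late increase
of \(H_t\) we have \(H_t=d\), and \eqref{eq:contract} reads
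\(H_t/B_t\le qH_{t-1}/B_{t-1}\). At the other steps this ratio cannot increase.
Thus \(H_t/B_t\to0\), contrary to \eqref{eq:floor6}. So \(B_t\) is bounded. Since
\(|x_t-x_0|\le B_t\), the state is bounded, and the input is bounded as
before.\hfill\(\blacksquare\)

\textbf{Conclusion.} For the scalar model \eqref{eq:plant} and the ball
\eqref{eq:ball}, stabilization with a fixed record budget rests on two
consequences of \eqref{eq:key}. Once the resolution is large, an admission
requires \(R/B>1/4\), and each admission drives this ratio geometrically down to
\(1/4\). In particular, six is not the smallest sufficient budget, which answers
the question in \cite{Yao2026}. We do not claim that four is the smallest.

\end{document}
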